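# A short amortized analysis of an inexact primal-dual infeasible path-following algorithm for convex quadratic SDP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Toh proved that an inexact infeasible path-following algorithm for convex quadratic semidefinite programming over $n\times n$ matrices reaches relative accuracy $\epsilon$ in $O(n^2\ln(1/\epsilon))$ iterations. We give a short, self-contained proof, which also improves the bound to $O(n(1+\ln(1/\epsilon)))$. The algorithm, its step lengths and its error tolerances are unchanged. As in the original analysis, an optimal solution must exist, the starting matrices are sufficiently large multiples of the identity, and the parameters are fixed, with a positive centering parameter. The proof bounds the sum of the second-order terms over all iterations by a telescoping argument, and needs no estimate of the scaling matrix.

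**keywords:** quadratic semidefinite programming, infeasible interior point method, inexact search direction, amortized analysis

## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, with $A\bullet B=\mathrm{Tr}(AB)$. This paper concerns the convex quadratic semidefinite program (QSDP)

$$(P)\qquad \min\Big\{\tfrac12X\bullet\mathcal QX+C\bullet X:\ \mathcal AX=b,\ X\succeq0\Big\}$$

and its dual

$$(D)\qquad \max\Big\{-\tfrac12X\bullet\mathcal QX+b^Ty:\ \mathcal A^*y+Z-\mathcal QX=C,\ Z\succeq0\Big\}.$$

The operator $\mathcal Q$ on $\mathcal S^n$ is self-adjoint and positive semidefinite, and $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear and onto.

Our notation is as follows. The Frobenius norm is $\|\cdot\|$, and the spectral or operator norm is $\|\cdot\|_2$. We put $\mathcal A^+=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}$ and $A\circ B=\frac12(AB+BA)$. For $P\succ0$, the symmetric part of $PMP^{-1}$ is written $H_P(M)$, as in [13]. For triples $w=(X,y,Z)$ and $w'=(X',y',Z')$, define

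$$\mathcal Mw=(\mathcal AX,\ \mathcal A^*y+Z-\mathcal QX),\qquad R(w)=\mathcal Mw-(b,C),\qquad [w,w']=X\bullet Z'+X'\bullet Z.$$

We write $w\preceq w'$ when $X\preceq X'$ and $Z\preceq Z'$. The optimality conditions of (P) and (D) then read

$$R(w)=0,\qquad w\succeq0,\qquad [w,w]=0.\tag{1.1}$$

The symmetric bilinear form $[\cdot,\cdot]$ has two standard properties:

$$w\succeq0,\ \ w'\preceq w''\quad\Longrightarrow\quad [w,w']\le[w,w''],\tag{1.2}$$

$$\mathcal Mw=\mathcal Mw'\quad\Longrightarrow\quad 2[w,w']\le[w,w]+[w',w'].\tag{1.3}$$

The first holds because positive semidefinite matrices have a nonnegative inner product. The second, called monotonicity, holds because $\mathcal Mw=\mathcal Mw'$ gives $[w-w',w-w']=2(X-X')\bullet\mathcal Q(X-X')\ge0$.

The convergence theory of infeasible path-following methods goes back to Kojima, Megiddo and Mizuno [2]. Bounds of order $n^2\ln(1/\epsilon)$ in wide neighborhoods were proved by Zhang [12] and Mizuno [5], and the analysis was carried over to SDP in [13] and to symmetric cones in [6]. Zhou and Toh [14] allowed errors in all the Newton equations for linear SDP. Li and Toh [4] extended that result to QSDP; see [10] for computations. Better bounds are known for other algorithms. The dependence on $n$ is linear for the predictor-corrector method in [5] and for full-Newton step methods [3, 7], which stay in narrow neighborhoods. It is $n^{3/2}\log n$ for a large-neighborhood method with self-regular directions [8].

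The shortest earlier argument of this type that we know is the one for exact directions in linear programming, presented in [11, Chapter 6]. It bounds the iterates, deduces bounds involving the scaling matrix, and from these bounds each scaled Newton direction. The proof in [4] follows the same plan. Because of the errors and the quadratic term, its estimate of the direction takes ten lemmas.

We prove the theorem of [4] without bounding any individual direction. One application of (1.3) shows that an unusually large direction forces a decrease in the nonnegative quantity

$$(X\bullet Z_*+X_*\bullet Z)/\mu,$$

up to a summable error. Here $(X_*,y_*,Z_*)$ is a solution and $\mu$ is the path parameter. This quantity starts at no more than $n$, so summing over the iterations finishes the proof and saves a factor of $n$. A bound on the iterates is needed only for the errors in the feasibility equations.

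The algorithm is that of [4, 14]. Lemmas 2.1 and 3.1 below are condensed versions of the preliminary lemmas of those papers, and we prove them in full. The comparison point in Lemma 2.1 is a classical device (see [5, 11]), as is pairing an iterate with a solution (see [1]). Our contribution is the telescoping argument of section 4. We know of no earlier proof of a bound linear in $n$ for this algorithm.

Section 2 describes the neighborhood. Section 3 states the algorithm and derives the complexity bound from one estimate, which is proved in section 4. The following assumption is in force throughout. It is weaker than the strict feasibility assumed in [4].

**Assumption 1.** *The system (1.1) has a solution $w_*=(X_*,y_*,Z_*)$.*

## 2 A neighborhood of the infeasible central path

The starting point is

$$w_0=(\rho I,y_0,\rho I),\qquad\text{where }\rho>0\text{ and }\mathrm{Tr}(X_*)+\mathrm{Tr}(Z_*)\le n\rho.\tag{2.1}$$

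With $\mu_0=\rho^2$, this gives

$$[w_0,w_0]=2n\mu_0,\qquad [w_0,w_*]\le n\mu_0,\qquad [w_*,w_*]=0.\tag{2.2}$$

Fix $\gamma\in(0,1)$ and $0<\gamma_p\le\gamma_d$ such that

$$\delta:=\gamma_d+\|\mathcal Q\|_2\,\gamma_p<1.$$

For a residual $r=(r^p,r^d)\in\mathbb R^m\times\mathcal S^n$, define a norm and a triple by

$$|r|=\max\Big\{\frac{\|\mathcal A^+r^p\|}{\gamma_p\rho},\ \frac{\|r^d\|}{\gamma_d\rho}\Big\},\qquad Jr=(\mathcal A^+r^p,\ 0,\ r^d+\mathcal Q\mathcal A^+r^p).$$

Both matrix components of $Jr$ have Frobenius norm at most $\delta\rho|r|$, and

$$\mathcal MJr=r,\qquad \pm Jr\preceq\delta|r|\,w_0.\tag{2.3}$$

We always write $\mu=\nu\mu_0$, and likewise $\mu_k=\nu_k\mu_0$. The infeasible central path is given by $R(w)=\theta R(w_0)$ and $XZ=\mu I$. Its neighborhood $\mathcal N$ in [4] consists of all $(\theta,\nu,w)$ with $0<\theta\le\nu\le1$ and $X,Z\succ0$ such that

$$\big|R(w)/\theta-R(w_0)\big|\le1,\qquad (1-\gamma)\mu\le\lambda_{\min}(XZ)\le\lambda_{\max}(XZ)\le(1+\gamma)\mu.\tag{2.4}$$

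In particular, $\theta\mu_0\le\mu$ and $[w,w]\le4n\mu$ on $\mathcal N$.

**Lemma 2.1.** *Under (2.1), every $(\theta,\nu,w)\in\mathcal N$ satisfies $\theta[w,w_0]\le 8n\mu/(1-\delta)$.*

*Proof.* Let $\xi=R(w)/\theta-R(w_0)$ and $u=(1-\theta)w_*+\theta(w_0+J\xi)$. By (2.3),

$$R(u)=R(w),\qquad (1-\delta)\theta w_0\preceq u\preceq w_*+2\theta w_0.$$

Hence $[u,u]\le4\theta n\mu_0+8\theta^2n\mu_0\le12n\mu$ by (1.2) and (2.2). Now (1.2) and (1.3) give

$$(1-\delta)\theta[w,w_0]\le[w,u]\le\tfrac12\big([w,w]+[u,u]\big)\le8n\mu.\qquad\square$$

## 3 The inexact algorithm and its iteration complexity

Fix $0<\eta_2\le\eta_1\le1$ with $\eta_2<1$, and numbers $\sigma_k\in(0,1]$ with $\bar\sigma=\sum_{k\ge0}\sigma_k<\infty$. Put

$$\beta=\tfrac12\gamma(1-\eta_2),\qquad \hat\alpha=\min\Big\{1,\frac1{\eta_1(1+\bar\sigma)}\Big\}.$$

Given $(\theta_k,\nu_k,w_k)\in\mathcal N$, let $W_k\succ0$ be the Nesterov-Todd scaling matrix [9], defined by $W_kZ_kW_k=X_k$, and let $P_k=W_k^{-1/2}$. An *inexact direction* is a triple $\Delta w_k=(\Delta X_k,\Delta y_k,\Delta Z_k)$ satisfying

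$$\mathcal M\Delta w_k=-\eta_1\big(R(w_k)+r_k\big),\qquad |r_k|\le\theta_k\sigma_k,\tag{3.1}$$

$$H_{P_k}(X_kZ_k+\Delta X_kZ_k+X_k\Delta Z_k)=(1-\eta_2)\mu_kI+r_k^c,\qquad \|r_k^c\|\le\beta\mu_k.\tag{3.2}$$

Reading a quotient with zero denominator as $+\infty$, define

$$\bar\alpha_k=\min\Big\{\hat\alpha,\ \frac{\beta\mu_k}{\|H_{P_k}(\Delta X_k\Delta Z_k)\|}\Big\}.\tag{3.3}$$

**Algorithm IPC** [4]. Start from $w_0$ as in (2.1), with $\theta_0=\nu_0=1$. For $k=0,1,\ldots$

1. Stop if $\nu_k<\epsilon$.
2. Compute any inexact direction $\Delta w_k$.
3. Take any $\alpha_k\in[\bar\alpha_k,\hat\alpha]$ for which
$$(\theta_{k+1},\nu_{k+1},w_{k+1}):=\big((1-\alpha_k\eta_1)\theta_k,\ (1-\alpha_k\eta_2)\nu_k,\ w_k+\alpha_k\Delta w_k\big)\in\mathcal N.$$

The range in step 3 is the one used in [4]. The upper limit is imposed in (3.7) of that paper, and the lower limit is used in the proof of its Theorem 1.

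When discussing a single iteration we drop the index $k$ and set

$$V=PXP=P^{-1}ZP^{-1},\qquad D_X=P\Delta XP,\qquad D_Z=P^{-1}\Delta ZP^{-1}.$$

The matrix $V\succ0$ satisfies $\|V^2-\mu I\|_2\le\gamma\mu$, since $V^2$ is similar to $XZ$. Equation (3.2) becomes

$$V\circ(D_X+D_Z)=G:=(1-\eta_2)\mu I+r^c-V^2.\tag{3.4}$$

We measure the size of the direction by

$$T:=\frac{\|D_X\|^2+\|D_Z\|^2}{2\mu},\qquad\text{so that}\qquad \|H_P(\Delta X\Delta Z)\|=\|D_X\circ D_Z\|\le\mu T.\tag{3.5}$$

Step 2 can always be carried out, even with zero errors. Indeed, the linear system is square, and a solution of its homogeneous version has $D_Z=-D_X$ and $D_X\bullet D_Z\ge0$. Thus $\Delta X=\Delta Z=0$, and then $\Delta y=0$. The next lemma deals with step 3.

**Lemma 3.1.** *At each iteration, the choice $\alpha_k=\bar\alpha_k$ gives a point of $\mathcal N$.*

*Proof.* The inequalities $0<\theta\le\nu\le1$ persist because $\hat\alpha\eta_1<1$ and $\eta_2\le\eta_1$. By (3.1), a step $\alpha_i\le\hat\alpha$ at iteration $i$ changes $R(w)/\theta$ by

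$$-\frac{\alpha_i\eta_1}{1-\alpha_i\eta_1}\cdot\frac{r_i}{\theta_i},$$

which has $|\cdot|$-norm at most $\sigma_i/\bar\sigma$. Summing over $i\le k$ proves the first condition in (2.4).

For $0\le\alpha\le\bar\alpha_k$, let $M_\alpha=(X+\alpha\Delta X)(Z+\alpha\Delta Z)$ and $\mu(\alpha)=(1-\alpha\eta_2)\mu$. By (3.4),

$$H_P(M_\alpha)-\mu(\alpha)I=(1-\alpha)(V^2-\mu I)+\alpha r^c+\alpha^2D_X\circ D_Z.$$

The right side has spectral norm at most $(1-\alpha)\gamma\mu+2\alpha\beta\mu=\gamma\mu(\alpha)$. The real parts of the eigenvalues of a matrix lie between the extreme eigenvalues of its symmetric part. Applied to $PM_\alpha P^{-1}$, this places the real parts of the eigenvalues of $M_\alpha$ in $[(1-\gamma)\mu(\alpha),(1+\gamma)\mu(\alpha)]$. So $M_\alpha$ is nonsingular for all these $\alpha$, and by continuity its two factors stay positive definite. Its eigenvalues are therefore real, and the second condition in (2.4) follows. $\square$

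The main estimate says that $T_k$ is $O(n)$ on average.

**Lemma 3.2.** *Under (2.1), the first $K$ iterations of Algorithm IPC satisfy*

$$\sum_{k<K}\alpha_kT_k\le\frac{8n}{(1-\gamma)(1-\eta_2)}\sum_{k<K}\alpha_k+\frac{16(1+\bar\sigma)n}{1-\delta}.$$

We postpone the proof to section 4 and first deduce the complexity bound.

**Theorem 1.** *Suppose that Assumption 1 and (2.1) hold, that the parameters are as above (in particular $\eta_2<1$), and that $\epsilon\in(0,1)$. If Algorithm IPC has $\nu_K\ge\epsilon$ after $K$ iterations, then*

$$K\le\Big(1+\bar\sigma+\frac{8n}{\beta(1-\gamma)(1-\eta_2)}\Big)\frac{\ln(1/\epsilon)}{\eta_2}+\frac{16(1+\bar\sigma)n}{\beta(1-\delta)}.\tag{3.6}$$

*Thus, for fixed $\gamma,\delta,\eta_2,\bar\sigma$, the algorithm reaches $\nu_k<\epsilon$ in $O(n(1+\ln(1/\epsilon)))$ iterations.*

*Proof.* Since $\epsilon\le\nu_K=\prod_{k<K}(1-\alpha_k\eta_2)$, we have $\sum_{k<K}\alpha_k\le\ln(1/\epsilon)/\eta_2$. By (3.3) and (3.5),

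$$1\le\alpha_k/\bar\alpha_k\le\alpha_k\big(1+\bar\sigma+T_k/\beta\big).$$

Sum over $k<K$ and apply Lemma 3.2. $\square$

For $\epsilon\le e^{-1/n}$ we have $n\le n^2\ln(1/\epsilon)$, so Theorem 1 contains the $O(n^2\ln(1/\epsilon))$ bound of [4]. The marginal range $e^{-1/n}<\epsilon<1$ is covered by the remark at the end of section 4.

**Remark.** The parameter range printed in [4] includes $\eta_2=1$. The proof there needs $\eta_2<1$, and the result is in fact false at $\eta_2=1$, whatever the step lengths. To see this, take $n=2$, $\mathcal Q$ the identity, $C=0$, the single constraint $X_{12}=0$, and $y_0=0$, so that $w_*=0$. With $\eta_1=\eta_2=1$ and exact directions, $X_k=Z_k=x_kI$ and $\Delta w_k=-w_k/2$. Write $1-\alpha_k=e^{-2t_k}$. Step $k$ multiplies $x_k^2/\mu_k$ by $\cosh^2t_k\ge1+t_k^2$, so staying in $\mathcal N$ forces $\sum t_k^2\le\gamma$. Hence $\ln(1/\nu_K)=2\sum_{k<K}t_k\le2\sqrt{\gamma K}$, and at least $\ln^2(1/\epsilon)/(4\gamma)$ iterations are needed.

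## 4 Proof of Lemma 3.2

Define

$$e_k=Jr_k,\qquad v_k=w_*-e_k,\qquad d_k=\Delta w_k+\eta_1w_k.$$

By (2.3) and (3.1),

$$\mathcal Md_k=\eta_1\big((b,C)-r_k\big)=\mathcal M(\eta_1v_k),\qquad \pm e_k\preceq\sigma_k\theta_kw_0.\tag{4.1}$$

**Lemma 4.1.** *At each iteration,*

$$\mu_kT_k\le\frac{8n\mu_k}{1-\gamma}-\eta_1[d_k,v_k].\tag{4.2}$$

*Proof.* We drop the index $k$. Apply (1.3) to $d$ and $\eta_1v$, and expand $[d,d]$:

$$2\eta_1[d,v]\le[\Delta w,\Delta w]+2\eta_1[\Delta w,w]+\eta_1^2[w,w]+\eta_1^2[v,v].\tag{4.3}$$

Both $(1-\eta_2)\mu I+r^c$ and $V^2$ lie between $0$ and $2\mu I$, so their difference $G$ has $\|G\|_2\le2\mu$. In an orthonormal eigenbasis of $V$, the map $S\mapsto V\circ S$ multiplies the $(i,j)$ entry by $\frac12(\lambda_i(V)+\lambda_j(V))\ge\sqrt{(1-\gamma)\mu}$. Hence (3.4) gives $\|D_X+D_Z\|^2\le4n\mu/(1-\gamma)$. The four brackets on the right of (4.3) therefore satisfy

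$$\begin{aligned}
[\Delta w,\Delta w]&=2D_X\bullet D_Z=\|D_X+D_Z\|^2-2\mu T\le\frac{4n\mu}{1-\gamma}-2\mu T,\\
[\Delta w,w]&=V\bullet(D_X+D_Z)=\mathrm{Tr}(G)\le2n\mu,\\
[w,w]&\le4n\mu,\\
[v,v]&=-2[w_*,e]+[e,e]\le2\theta[w_*,w_0]+2\theta^2\rho^2\le4n\mu.
\end{aligned}$$

The last line uses (2.2), (4.1), and the bound $\theta\rho$ on the Frobenius norms of the two matrix components of $e$. Substituting in (4.3) and using $\eta_1\le1$ gives (4.2). $\square$

*Proof of Lemma 3.2.* Let $\Phi_k=[w_k,w_*]/\mu_k$. Then $\Phi_k\ge0$ by (1.2), and $\Phi_0\le n$ by (2.2). Since $\alpha_kd_k=w_{k+1}-(1-\alpha_k\eta_1)w_k$, we have

$$\frac{\alpha_k}{\mu_{k+1}}\,d_k=\frac{w_{k+1}}{\mu_{k+1}}-\tau_k\frac{w_k}{\mu_k},\qquad \tau_k:=\frac{1-\alpha_k\eta_1}{1-\alpha_k\eta_2}\in(0,1].\tag{4.4}$$

Pairing (4.4) with $-w_*$ gives

$$-\frac{\alpha_k}{\mu_{k+1}}[d_k,w_*]=\tau_k\Phi_k-\Phi_{k+1}\le\Phi_k-\Phi_{k+1}.$$

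Next pair (4.4) with $e_k$. By (4.1), Lemma 2.1 and $\theta_k/\theta_{k+1}\le1+1/\bar\sigma$,

$$\frac{\alpha_k}{\mu_{k+1}}[d_k,e_k]\le\sigma_k\theta_k\Big(\frac{[w_{k+1},w_0]}{\mu_{k+1}}+\frac{[w_k,w_0]}{\mu_k}\Big)\le\sigma_k\Big(2+\frac1{\bar\sigma}\Big)\frac{8n}{1-\delta}.$$

Multiply (4.2) by $\alpha_k/\mu_{k+1}$ and insert these two bounds. As $1\le\mu_k/\mu_{k+1}\le1/(1-\eta_2)$, we obtain

$$\alpha_kT_k\le\frac{8n\,\alpha_k}{(1-\gamma)(1-\eta_2)}+\eta_1(\Phi_k-\Phi_{k+1})+\sigma_k\Big(2+\frac1{\bar\sigma}\Big)\frac{8n}{1-\delta}.$$

Now sum over $k<K$. The middle terms telescope to at most $\Phi_0\le n$, and the last terms add up to at most $8(1+2\bar\sigma)n/(1-\delta)$. Together they contribute at most $16(1+\bar\sigma)n/(1-\delta)$. $\square$

This completes the proof of Theorem 1.

**Remark.** Lemma 4.1 also yields the bound on a single direction in [4, Lemma 3.4], although Theorem 1 does not use it. That paper assumes, in addition to (2.1), that $X_*\prec(1-\gamma_p)\rho I$ and $Z_*\prec(1-\delta)\rho I$. Under this hypothesis the point $u$ in the proof of Lemma 2.1 satisfies $u\succeq w_*$, so $[w,w_*]\le[w,u]\le8n\mu$.

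Put $s=\sqrt{2T/(1-\gamma)}$. Then $\pm D_X,\pm D_Z\preceq sV$, and so $\pm d\preceq p:=(s+1)w$. Also $\pm v\preceq q:=w_*+\theta w_0$. Adding $[p+d,q+v]\ge0$ and $[p-d,q-v]\ge0$ gives $-[d,v]\le[p,q]$. By (4.2) and Lemma 2.1,

$$\tfrac12(1-\gamma)s^2=T\le\frac{8n}{1-\gamma}+\frac{16n(s+1)}{1-\delta}.$$

Hence $s=O(n/(1-\delta))$ and $T=O(n^2/(1-\delta)^2)$. For fixed parameters every step therefore has length $\Omega(n^{-2})$. So under the hypotheses of [4], with $\eta_2<1$, the count $O(n^2\ln(1/\epsilon))$, rounded up, holds for all $\epsilon\in(0,1)$.
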